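# Making Data-Dependent Blocking Private: Nearly Tight Black-Box Bounds for Record Linkage

Claude

*Autonomous unpublished manuscript*

## Abstract

Record linkage scales by *blocking*, which compares few pairs of records and misses some matches. When blocking depends on the data, the missed matches reveal information about non-matching records, even if the whole algorithm runs inside a secure computation. He, Machanavajjhala, Flynn and Srivastava defined differential privacy for record linkage (DPRL), achieved it for fixed bins, and left data-dependent blocking open.

We determine its cost for two semi-honest parties with $n$ records each and at most $M$ matches, where $M\ge n$. Assuming oblivious transfer, *any* blocking algorithm whose recall and linear running time persist on random samples can be made $(\epsilon,\delta)$-DPRL at cost $\tilde O(n\sqrt M/\epsilon)$, with an arbitrarily small constant loss of recall. For $\delta\le1/n$ and $\sqrt M/n\le\epsilon\le1$, this is optimal up to logarithmic factors among black-box protocols, even if recall may fall from 98% to 10%. For linear output size and constant $\epsilon$, the optimal exponent is therefore $3/2$. Assuming functional encryption, a smaller exponent by non-black-box means would give an exponential speedup for general circuit satisfiability.

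We also identify a class that avoids this barrier. It includes sorted neighborhood, block purging and nearest-neighbor blocking. When each record has boundedly many matches, these schemes can be made private with near-linearly many secure comparisons and no loss of recall.

## 1 Introduction

Two hospitals that wish to find their common patients cannot afford to compare every pair of records. They might sort the records and compare those in a short window, compare each record with its nearest neighbors, or learn a partition from the data. In each case, whether a pair is compared depends on the *other* records.

This creates a privacy problem that cryptography alone does not solve. Suppose that two matching records just fit in the same window. If one unrelated patient is inserted between them, their match disappears from the output. A party who knows the remaining records then learns that this patient is present.

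He et al. [1] formulated the guarantee that excludes such leaks. Their notion, DPRL, allows true matches to be disclosed and requires differential privacy (DP) for every non-matching record. Their Laplace Protocol achieves it when each record is hashed to bins independently of the others. They name data-dependent blocking as a direction for future work. We ask: *given an arbitrary blocking algorithm that is fast and has high recall, what does it cost to obtain that recall under DPRL?*

We make the following contributions. All protocols are for semi-honest parties and assume oblivious transfer.

- We give a protocol, Sample & Test, that is DPRL for every blocking algorithm and every input. If the algorithm keeps its recall and its linear running time on random samples, the protocol nearly matches that recall at cost $\tilde O(n\sqrt M/\epsilon)$ (Theorem 4.1, Corollary 4.2). For constant $\epsilon$, this is polynomially below $n^2$ whenever the output size is. (§4.1)
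- We prove an unconditional, matching lower bound on the number of comparisons made by black-box protocols. The sampling rate used by Sample & Test is also nearly optimal. If the algorithm works only on samples that are larger by a polylogarithmic factor, $\Omega(n^2)$ comparisons can be necessary (Theorem 5.1). (§5.1)
- We extend the lower bound to protocols that can read all the code. Assuming functional encryption, a polynomial improvement would decide satisfiability of $N$-input circuits in time $2^{(1-\Omega(1))N}$ (Theorem 5.3). (§5.2)
- We give a second protocol, Charge & Retire, for sparse schemes in which other records can only *veto* a comparison. If each record has boundedly many matches, it finds every match that the non-private scheme finds, with near-linearly many comparisons (Theorem 4.4). (§4.2)

The results are asymptotic, and we report no experiments.

## 2 Problem Setting & Statement

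### 2.1 The Private Blocking Problem

Alice and Bob hold sets $D_A$ and $D_B$ of $n$ distinct records each, and $D$ is their disjoint union. A matching rule $m$ defines the set of matches
$$J=\{(a,b)\in D_A\times D_B: m(a,b)=1\}.$$
We also treat a pair $e=(a,b)$ as a set of two records. Following [1], we judge a protocol by three criteria.

- *Correctness.* Both parties receive the same set $O\subseteq J$. The recall is $|O|/|J|$, or 1 if $J$ is empty.
- *Privacy.* Two inputs are *neighbors* if one arises from the other by replacing a non-matching record with another non-matching record of the same party. Neighbors have the same $J$. A protocol is $(\epsilon,\delta)$-DPRL if, for all neighbors $D,D'$ and every polynomial-size test $\mathcal T$ of the other party's view,
$$\Pr[\mathcal T(\mathrm{VIEW}(D))=1]\le\exp(\epsilon)\Pr[\mathcal T(\mathrm{VIEW}(D'))=1]+\delta .$$
- *Efficiency.* A *comparison* is an evaluation of $m$. The *cost* is the number of RAM steps that are executed securely, with a comparison counting as one step.

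Throughout, $0<\epsilon\le1$ and $0<\delta<1$. The notation $\tilde O$ hides powers of logarithms of the parameters, including $\log(1/\delta)$. We treat biased coins as exact, since rounding them to polylogarithmically many bits changes the distributions by much less than $\delta$.

A *blocking scheme* is any randomized algorithm $\mathcal A$ that receives $S\subseteq D$ and lists pairs inside $S$. Reading a record or listing a pair takes one step. We write $\mathcal A_\tau$ for the algorithm that lists nothing if $\mathcal A$ exceeds $\tau$ steps.

**Definition 2.1 (Sample recall).** Let $S_p$ contain each record of $D$ independently with probability $p$. For $e\in J$, put
$$q_e=\Pr[e\in\mathcal A_\tau(S_p\cup e)].$$
The *sample recall* $r(p,\tau)$ is the average of $q_e$ over $J$.

If $|J|\le M$, a sample contains $2pn$ records and at most $p^2M$ matches in expectation. The next definition says that the scheme runs in time linear in these quantities and keeps its recall. The particular constants matter only in the lower bound.

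**Definition 2.2 (Scalability).** Given a bound $M\ge|J|$, the scheme is *scalable on $D$ down to rate $p_0$* if
$$r\bigl(p,\ 500(pn+p^2M+1)\bigr)\ge0.98\qquad\text{for all }p\in[p_0,1].$$
It is *scalable on $D$* if this holds for all $p\in(0,1]$.

**Problem 1.** Given $m$ and $\mathcal A$, design a protocol of least cost that is DPRL on all inputs and has high recall on the inputs where $\mathcal A$ is scalable.

### 2.2 Prior Work

**All pairs.** Comparing every pair securely has recall 1 and costs $n^2$. It satisfies the standard indistinguishability guarantee of secure computation, IND-S2PC, which implies DPRL with $\epsilon=0$ and negligible $\delta$ [1].

**Fixed bins.** The Laplace Protocol [1] pads each bin with dummy records. Its analysis uses the fact that a non-matching record cannot change which matches are found. That fact fails for the schemes considered here.

**Private partitions.** Inan et al. [2] build a partition with DP and then add or suppress records. He et al. show that the suppression violates DPRL. Rao et al. [3] give a framework that keeps the private synopses away from the two parties. These works design particular private partitions. They do not preserve the recall of a given non-private scheme.

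**Blocking inside secure computation.** Khurram and Kerschbaum [4] and Wei and Kerschbaum [5] give cryptographic protocols for particular blocking methods. In general, evaluating a lossy algorithm securely hides everything except its output. The example in §1 shows that the output itself can violate DPRL.

## 3 Privacy Tools

Write $X\approx_{\epsilon,\delta}X'$ if $\Pr[X\in E]\le\exp(\epsilon)\Pr[X'\in E]+\delta$ for every event $E$, and likewise with $X$ and $X'$ exchanged.

### 3.1 From Programs to Protocols

We use the following known result [6, 7]. Assume oblivious transfer, with security parameter $\kappa$. Two semi-honest parties can then evaluate any randomized RAM program that has a public bound on its number of steps, so that each view can be simulated from that party's input and output. The overhead per step is polynomial in $\kappa$, the logarithm of the step bound, and the circuit size of one step.

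**Lemma 3.1.** Suppose a program has a public step bound and, on every input $D$, its output is within statistical distance $\delta/8$ of a random variable $I(D)$. Suppose also that $I(D)\approx_{\epsilon,\delta/2}I(D')$ for all neighbors. Then its secure evaluation is $(\epsilon,\delta+\mathrm{negl}(\kappa))$-DPRL.

*Proof.* The program's outputs on neighbors satisfy $\approx_{\epsilon,\delta}$, because $\delta/2+(1+\exp(\epsilon))\delta/8\le\delta$. The simulated view is a post-processing of the output. ∎

We call $I$ the *ideal process*. It may know all of $J$.

### 3.2 Paying Only for Successes

The next lemma is a form of the target-charging principle of Cohen and Lyu [8]. Appendix A gives a direct proof.

**Lemma 3.2.** Let $\Lambda\ge1$, $T\ge0$ and
$$0<\eta\le\frac{\epsilon}{20\sqrt{\Lambda(T+\Lambda)}}.$$
Two experiments each toss a bounded number of coins. After the same history, either both stop, or their next coins succeed with probabilities $\rho,\rho'\in(0,1/2]$ such that $|\ln(\rho/\rho')|\le\eta$. Call a toss *sensitive* if $\rho\ne\rho'$. If every history contains at most $T$ successful sensitive tosses, then the two sequences of outcomes satisfy $\approx_{\epsilon,\exp(-\Lambda)}$.

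## 4 Protocols for Data-Dependent Blocking

### 4.1 Sample & Test (ST)

**Theorem 4.1.** Assume oblivious transfer. Let $M\ge n$ and $0<\alpha<1$. There is $k_0=\tilde O(\sqrt M/(\alpha\epsilon))$ such that, for every scheme $\mathcal A$, every $k\ge k_0$ and every $\tau\ge1$, Algorithm 1 has the following properties.

1. If $|J|\le M$, its recall is at least $r(1/k,\tau)-\alpha$ with probability at least $1-\delta$.
2. It is $(\epsilon,\delta+\mathrm{negl}(\kappa))$-DPRL on all inputs.
3. Its cost is $\tilde O((k^2\tau+kn)/\alpha)$.

#### 4.1.1 Algorithm Description

A single record can completely change one run of $\mathcal A$, but it changes each probability $q_e$ by at most $1/k$. The protocol therefore decides whether to release a match by estimating $q_e$ on samples drawn for that match alone. The threshold is high enough that any match with a real chance of release has already been discovered.

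Put $\Lambda=\lceil\ln(100n^2/\delta)\rceil$, $R=\lceil22\Lambda/\alpha\rceil$ and $k_0=60R\Lambda\sqrt M/\epsilon$.

> **Algorithm 1: Sample & Test** (evaluated securely)
>
> 1. *Check the size.* Compare $N_0=\lceil10\Lambda n^2/M\rceil$ independent uniform pairs. If more than $2N_0M/n^2$ of them match, output $\emptyset$.
> 2. *Discover.* Run $\mathcal A_\tau$ on $\lceil4k^2\Lambda/\alpha\rceil$ independent samples $S_{1/k}$. Compare all listed pairs, and let $F$ be the set of matches found.
> 3. *Test.* Give each $e\in F$ exactly $2\Lambda$ independent tests. A test runs $\mathcal A_\tau(S_{1/k}\cup e)$ on $R$ fresh samples and counts the number $N$ of runs that list $e$. It then succeeds with probability $\psi(N)=\frac12\min\{1,2^{N-\alpha R/2}\}$.
> 4. Output the pairs that passed at least one test.

The program is padded to the step bound of §4.1.4, and it outputs $\emptyset$ if it would exceed that bound.

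The ideal process performs Step 1 and also outputs $\emptyset$ if $|J|>4M$. Otherwise it performs Steps 3 and 4 with $F=J$.

#### 4.1.2 Correctness Analysis

A test of $e$ succeeds with probability $\phi(q_e)$, where $\phi(q)=\mathbb E\,\psi(\mathrm{Bin}(R,q))$.

If $q\ge\alpha$, a Chernoff bound gives $\Pr[N<\alpha R/2]\le\exp(-\alpha R/8)\le0.1$. Hence $\phi(q)\ge0.45$, and all the tests fail with probability at most $0.55^{2\Lambda}\le\exp(-\Lambda)$.

If $q<\alpha/4$, then
$$\phi(q)\le\tfrac12\,2^{-\alpha R/2}(1+q)^R\le\tfrac12\exp(-\alpha R/11)\le\tfrac12\exp(-2\Lambda).$$
In this case some test succeeds with probability at most $\Lambda\exp(-2\Lambda)\le\exp(-\Lambda)$.

Run the program and the ideal process with the same coins for Step 1 and for each test. Their outputs can differ only in the following events.

- $|J|>4M$ and the size check passes. A Chernoff bound gives probability at most $\exp(-\Lambda)$.
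- A match with $q_e\ge\alpha/4$ is not discovered. Each sample discovers it with probability $q_e/k^2$, so this has probability at most $\exp(-\Lambda)$ per match.
- A match with $q_e<\alpha/4$ passes a test. This has probability at most $\exp(-\Lambda)$ per match.
- $|J|\le4M$ and the step bound is exceeded. By §4.1.4 this has probability at most $\exp(-\Lambda)$.

The statistical distance is thus at most $3\delta/100$ on every input.

Now suppose $|J|\le M$. The size check fails with probability at most $\exp(-\Lambda)$, again by a Chernoff bound. With probability at least $1-\delta$, the program therefore outputs every match with $q_e\ge\alpha$. These matches form at least an $r(1/k,\tau)-\alpha$ fraction of $J$. This proves part 1.

#### 4.1.3 Privacy Analysis

Let $D'=D-x+x'$ be a neighbor of $D$. The distribution of the size check depends only on $|J|$, so it suffices to analyze the ideal tests when $|J|\le4M$.

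Neither $x$ nor $x'$ belongs to a match. Couple the samples so that one contains $x$ exactly when the other contains $x'$. They are then equal with probability $1-1/k$, so $|q_e(D)-q_e(D')|\le1/k$.

The function $\psi$ is nondecreasing and satisfies $\psi(N+1)\le2\psi(N)$. For $N'\sim\mathrm{Bin}(R-1,q)$, it follows that
$$0\le\phi'(q)=R\,\mathbb E[\psi(N'+1)-\psi(N')]\le R\,\mathbb E\,\psi(N')\le R\,\phi(q).$$
Hence $\ln\phi(q_e)$ changes by at most $R/k\le\epsilon/(60\Lambda\sqrt M)$.

There are at most $T=8M\Lambda$ tests. They are independent, and each succeeds with probability in $(0,1/2]$. Since $T+\Lambda\le9M\Lambda$, Lemma 3.2 applies. Lemma 3.1 then proves part 2.

#### 4.1.4 Efficiency Analysis

Step 1 costs $\tilde O(n)$ because $M\ge n$. If $|J|\le4M$, Step 3 runs the scheme at most $8M\Lambda R\le k^2$ times. There are thus $O(k^2\Lambda/\alpha)$ runs in all.

By drawing geometric gaps, each sample is generated in time nearly linear in its size. A Chernoff bound shows that $O(kn\Lambda/\alpha)$ records are sampled in total, except with probability $\exp(-\Lambda)$. A step bound of $\tilde O((k^2\tau+kn)/\alpha)$ therefore suffices. This completes the proof of Theorem 4.1. ∎

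**Corollary 4.2.** Assume oblivious transfer, let $M\ge n$, and fix $\alpha>0$. Every scheme has an $(\epsilon,\delta+\mathrm{negl}(\kappa))$-DPRL protocol of cost $\tilde O(n\sqrt M/\epsilon)$ with the following guarantee. Whenever $|J|\le M$ and the scheme is scalable down to rate $1/k_0$, the recall is at least $0.98-\alpha$ with probability at least $1-\delta$.

*Proof.* If $k_0>n$, compare all pairs. Otherwise take $k=k_0$ and $\tau=500(n/k+M/k^2+1)$. Since $M\le k^2\le kn$, we have $k^2\tau=O(kn)$. ∎

The same proof works with any constants in place of $0.98$ and $500$.

### 4.2 Charge & Retire (CR)

In several standard schemes, a third record can only prevent a comparison, and whether it objects does not depend on the rest of the data.

**Definition 4.3 (Veto scheme).** Each pair $e$ has a set of *witnesses* $W(e)\subseteq\{0,1\}^\ell$. Each witness $\sigma$ has a set $V(e,\sigma)$ of possible records, disjoint from $e$, that *veto* it. These sets do not depend on the databases.

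The *depth* of $(e,\sigma)$ in $S$ is $|V(e,\sigma)\cap S|$. The scheme of width $w$ lists the set $\mathcal B(S)$ of pairs inside $S$ that have a witness of depth at most $w$. For $C\ge1$, it is *$C$-sparse* if $|\mathcal B(S)|\le C|S|$ for every $S$.

Table 1 gives examples, with ties broken by record identifiers. Each has $\ell\le\lceil\log_2L\rceil$, where $L=1$ in the last row.

| Scheme | Witness for $(a,b)$ | Records that veto it | $C$ |
|---|---|---|---|
| Sorted neighborhood with $L$ orders | an order | those between $a$ and $b$ | $L(w+1)$ |
| Block purging with $L$ tokens per record | a token of $a$ shared by $b$ | others with that token | $L(w+1)$ |
| Splitting on key prefixes until blocks are small, with $L$ keys | a key | others sharing the longest common prefix of $a$ and $b$ | $L(w+1)$ |
| Nearest neighbors under any fixed similarity | trivial | Bob's records that $a$ ranks above $b$ | $w+1$ |

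*Table 1: Sparse veto schemes.*

Sparsity does not bound the influence of one record. In the last row, one new record can become the nearest neighbor of all of Alice's records and remove every match from the output.

**Theorem 4.4.** Assume oblivious transfer. For every $C$-sparse veto scheme and integer $\Delta\ge1$, there is $K=\tilde O(w+\Delta(\ell+1)^2/\epsilon^2)$ such that Algorithm 2 has the following properties.

1. If every record is in at most $\Delta$ matches, its output contains $\mathcal B(D)\cap J$ with probability at least $1-\delta$.
2. It is $(\epsilon,\delta+\mathrm{negl}(\kappa))$-DPRL on all inputs.
3. It makes $\tilde O(CKn)$ comparisons. For the first three schemes in Table 1, its total cost is $\tilde O((C+\Delta)Kn)$.

For other schemes, including nearest neighbors, the total cost also depends on the index used to find witnesses of small depth.

#### 4.2.1 Algorithm Description

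We use the individual charging idea of Kaplan, Mansour and Stemmer [9]. A record is charged when a match is released over its veto, and it is retired after too many charges.

Retirement causes two difficulties. It exposes new candidate pairs, and it loses the matches of the retired record. We control the first by processing records in random order, and the second by repeating the procedure for the retired records.

Set
$$H=\lfloor\log_2(2n)\rfloor+1,\qquad\Lambda=\lceil\ln(100Hn^2/\delta)\rceil,\qquad\Gamma=\Lambda+\ln(2^{\ell+1}\Lambda),$$
$$K=\max\{2w,\lceil12000\,\Delta H\Lambda\Gamma^2/\epsilon^2\rceil\},\qquad\eta=\frac{\epsilon}{20\sqrt{7\Lambda HK\Delta}} .$$
These choices give $K\ge\Lambda$ and $\eta(K-w)\ge\eta K/2\ge\Gamma$.

> **Algorithm 2: Charge & Retire** (evaluated securely)
>
> Start with $O=\emptyset$ and $F_0=D$. In each round $h=1,\dots,H$, make every record active with charge zero. Give Alice's records their turns in a fresh uniformly random order. Depths refer to the set of active records. An inactive record skips its turn. The turn of an active record $a$ is as follows.
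>
> 1. Compare $a$ with every active $b$ such that $(a,b)$ has a witness of depth at most $K$.
> 2. In a fixed order, consider each match $e\notin O$ just found that intersects $F_{h-1}$. For each of its witnesses $\sigma$ of depth $d\le K$, toss $2\Lambda$ coins with success probability $\frac12\min\{1,\exp(-\eta(d-w))\}$.
> 3. At the first success for $e$, add $e$ to $O$, charge one unit to each active record in $V(e,\sigma)$, and move to the next match. Stop tossing after $\Delta$ releases in this turn.
> 4. At the end of the turn, retire all records with charge at least $2K\Delta$.
>
> Let $F_h$ be the set of records retired in round $h$. After the last round, output $O$.

The program outputs $\emptyset$ if it would exceed the comparison budget of §4.2.4. It is padded to its worst-case number of steps.

#### 4.2.2 Correctness Analysis

Suppose every record is in at most $\Delta$ matches. Round $h$ releases at most $\Delta|F_{h-1}|$ pairs, and each release charges at most $K$ records. Since retirement requires $2K\Delta$ charges, $|F_h|\le|F_{h-1}|/2$. Hence $F_H=\emptyset$.

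A pair $e\in\mathcal B(D)\cap J$ has a witness of depth at most $w$ at all times. Whenever it is considered, it is therefore released except with probability $2^{-2\Lambda}$. With probability at least $1-\delta/100$, no such failure occurs in any round.

On that event, we claim that if $e$ is unreleased after round $h$, then it intersects $F_h$. This is clear for $h=0$. If $e$ intersects $F_{h-1}$ and neither of its records is retired in round $h$, then $e$ is considered in that round and released. The limit of $\Delta$ releases cannot prevent this, because $a$ has at most $\Delta$ matches.

Since $F_H=\emptyset$, every such pair is released. The comparison budget is exceeded with probability at most $\delta/100$. This proves part 1.

#### 4.2.3 Privacy Analysis

The ideal process has no budget and ignores the depth limit $K$. It tosses at most $Hn^22^{\ell+1}\Lambda$ coins at depths above $K$, and each succeeds with probability at most $\exp(-\Gamma)$. So one of them succeeds with probability at most $\delta/100$. If none does and the budget is respected, the ideal process agrees with the program. Their statistical distance is at most $\delta/50$.

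Consider the ideal process on neighbors $D$ and $D'=D-x+x'$. Fix the orders of the turns, giving $x'$ the place of $x$ if these are Alice's records.

Given the outcomes of the earlier coins, every record other than $x$ and $x'$ has the same charge and status in both executions. This is because its charge depends only on its own value and on the released pairs and witnesses. Since $x$ and $x'$ are in no match, the next coin concerns the same $(e,\sigma)$ in both executions. The two depths differ by at most one, so the logarithms of the success probabilities differ by at most $\eta$.

A toss is sensitive only if $x$ or $x'$ is active in its execution and vetoes $(e,\sigma)$. A success then charges that record. A record receives at most $2K\Delta+\Delta\le3K\Delta$ charges per round. Every history therefore has at most $T=6HK\Delta$ successful sensitive tosses. Since $T+\Lambda\le7HK\Delta$, Lemmas 3.2 and 3.1 prove part 2.

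#### 4.2.4 Efficiency Analysis

We first apply the sampling argument of Clarkson and Shor [10]. Suppose $N$ pairs inside a set $S$ have a witness of depth at most $K$. Sample $S$ at rate $p=1/(K+1)$. Each of these pairs is listed on the sample with probability at least $p^2(1-p)^K\ge p^2/3$. Sparsity gives $Np^2/3\le Cp|S|$, and hence
$$N\le N^*:=6C(K+1)n .$$

Let $X\le n$ be the number of comparisons in a turn when $i$ of Alice's records are still waiting. Given the past, the next record is uniform among them. So $\mathbb E X\le N^*/i$, however the earlier retirements occurred. Since $\exp(z)\le1+2z$ on $[0,1]$, we also have $\mathbb E\exp(X/n)\le\exp(2N^*/(in))$, given the past.

Multiply these bounds over all turns and apply Markov's inequality. The total exceeds
$$2HN^*(1+\ln n)+n\Lambda=\tilde O(CKn)$$
with probability at most $\exp(-\Lambda)\le\delta/100$. We use this value as the comparison budget.

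For the first three schemes in Table 1, keep the active records in balanced search trees, ordered by key or grouped by token. The witnesses of depth at most $K$, together with the records that veto them, are determined by $O(K)$ entries around $a$ in each of $L$ trees. A turn therefore takes $\tilde O(LK+\Delta K)$ steps. Building and deleting from the trees takes $\tilde O(Ln)$ steps per round. This completes the proof of Theorem 4.4. ∎

## 5 Lower Bounds

### 5.1 Black-Box Protocols

An *instance* consists of $D$, $m$ and $\mathcal A$. A *black-box protocol* learns about $m$ only through comparisons, and it compares every pair that it outputs. It learns about $\mathcal A$ only by running it on subsets of $D$. Such a run counts as $|S|$ steps plus one step per listed pair for the purposes of Definition 2.2. The protocol must be DPRL for every $m$ and $\mathcal A$.

We charge the protocol *only for comparisons*. Runs of $\mathcal A$ and all other secure computation are free. Algorithm 1 is a black-box protocol.

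**Theorem 5.1.** Let $n$ be sufficiently large, $n\le M\le n^2/4$, $\sqrt M/n\le\epsilon\le1$ and $\delta\le1/n$. Put $t=\lfloor10^{-6}\sqrt M/\epsilon\rfloor$, and let $\Pi$ be a black-box $(\epsilon,\delta)$-DPRL protocol.

1. Suppose $\Pi$ has expected recall at least $0.1$ on every instance with at most $M$ matches on which the scheme is scalable. Then it makes $\Omega(n\sqrt M/\epsilon)$ expected comparisons on one of these instances.
2. If "scalable" is replaced by "scalable down to rate $(2\ln n)/t$", the bound becomes $\Omega(n^2)$.

Taking $\epsilon=\sqrt M/n$ in part 1 shows that black-box IND-S2PC protocols need $\Omega(n^2)$ comparisons. For Problem 1, the relaxation to DPRL is thus necessary for subquadratic cost in this model.

In the hard instances, a few non-matching records carry hints about where the matches are. The hints form a fingerprinting code [11, 12]. A protocol that mainly outputs hinted matches exposes one of these records. A private protocol must therefore also output matches that have no hint, and it can find those only by search.

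#### 5.1.1 The Hard Instances

Let $g\ge1$ be an integer with $Mg\le n^2/2$. Bob has $\lceil n/2\rceil$ *ordinary* records, $t$ *pivots* $x_1,\dots,x_t$, and enough *blank* records to reach $n$. Pivots and blanks match nothing. Fix disjoint groups $G_1,\dots,G_M$, each consisting of $g$ pairs of a record of Alice and an ordinary record.

Let $\gamma=1/1000$, and let $P$ be a power of two in $[n^3,2n^3]$. Put
$$\Theta=\{1/P,\dots,(P-1)/P\},\qquad\omega=\sum_{\theta\in\Theta}\frac1{P\sqrt{\theta(1-\theta)}}\le2\sum_{1\le i\le P/2}\frac1{\sqrt{iP/2}}\le4 .$$
Each group independently receives a type:

- *empty*, with probability $1/2$;
- bias $\theta_j=1$, with probability $1/2-2\gamma$;
- bias $\theta_j=0$, with probability $\gamma$;
- bias $\theta_j=\theta\in\Theta$, with probability $\gamma/(\omega P\sqrt{\theta(1-\theta)})$.

Each nonempty group contains one uniformly random match $e_j$, and there are no other matches. Draw independent bits $c_{ij}\sim\mathrm{Bernoulli}(\theta_j)$. The *hint list* of pivot $x_i$ is $\{e_j:c_{ij}=1\}$.

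On input $S$, the scheme takes the first pivot in $S$ and lists those of its hints that lie inside $S$. If $S$ has no pivot, the scheme lists all pairs of $\bigcup_jG_j$ inside $S$.

Call an instance *typical* if at least $0.49M$ groups have bias 1 and at most $0.004M$ other groups are nonempty. By Hoeffding's inequality, this fails with probability $\exp(-\Omega(M))$.

On a typical instance, at least 99% of the matches have bias 1. Such a match $e$ is always listed on $S_p\cup e$. That set has expected size at most $2pn+2$, and in expectation at most $2pn+1$ pairs inside it intersect $e$. The expected number of steps is therefore at most
$$4pn+3+p^2M+(1-p)^tp^2Mg. \tag{1}$$
By Markov's inequality, allowing 100 times this many steps gives sample recall at least $0.99^2>0.98$.

For part 1 take $g=\lceil nt/M\rceil$. Since $pt(1-p)^t\le1$, expression (1) is at most $5(pn+p^2M+1)$ for every $p$. For part 2 take $g=\lfloor n^2/(2M)\rfloor$. The last term of (1) is then at most 1 when $p\ge(2\ln n)/t$.

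Typical instances thus have the required scalability. In both parts, it remains to prove a bound of $\Omega(Mg)$.

#### 5.1.2 Privacy Forces Matches Without Hints

Run $\Pi$ on a random instance, and let $y_j$ indicate that $e_j$ is output. Put $f_j(\theta)=\mathbb E[y_j\mid\theta_j=\theta]$, and let $f$ be the average of the $f_j$.

The recall guarantee makes the expected output size at least $(0.049-o(1))M$. That size is also at most $(f(1)/2+2\gamma)M$. Hence $f(1)\ge0.09$.

**Lemma 5.2.** $f(0)\ge0.05$.

*Proof.* We use the correlation method of [11, 13]. Give pivot $i$ the score
$$Z_i=\sum_{j:\theta_j\in\Theta}y_j\,\xi_{ij},\qquad\xi_{ij}=\frac{c_{ij}-\theta_j}{\sqrt{\theta_j(1-\theta_j)}} .$$
Given the types, the $\xi_{ij}$ are independent with mean 0 and variance 1.

*The total score is large unless $f(0)$ is close to $f(1)$.* Let
$$d_{ij}(\theta)=\mathbb E[y_j\mid\theta_j=\theta,c_{ij}=1]-\mathbb E[y_j\mid\theta_j=\theta,c_{ij}=0].$$
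Then $\mathbb E[y_j\xi_{ij}\mid\theta_j=\theta]=\sqrt{\theta(1-\theta)}\,d_{ij}(\theta)$.

Raise the biases of $c_{1j},\dots,c_{tj}$ from $\theta$ to $\theta+1/P$, one at a time. Step $i$ changes $\mathbb E y_j$ by $1/P$ times the difference between its values given $c_{ij}=1$ and given $c_{ij}=0$. By coupling the other bits, each of these two values is within $t/P$ of its value when all the other biases are $\theta$. Therefore
$$\Bigl|f_j(\theta+1/P)-f_j(\theta)-\frac1P\sum_id_{ij}(\theta)\Bigr|\le\frac{2t^2}{P^2}.$$
The same coupling gives $|f_j(1/P)-f_j(0)|\le t/P$. Summing over $\theta\in\Theta$ and over $j$, we obtain
$$\sum_i\mathbb E Z_i=\frac\gamma{\omega P}\sum_{i,j,\theta}d_{ij}(\theta)\ge\frac{\gamma M}\omega\Bigl(f(1)-f(0)-\frac3n\Bigr). \tag{2}$$

*Privacy makes each score small.* Replace $x_i$ by a new blank record. This gives a neighbor. Let $Z_i'$ be the score of the output on that neighbor, computed with the same weights $\xi_{ij}$. Given the types, this output is independent of the bits $(c_{ij})_j$. Hence
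$$\mathbb E Z_i'=0,\qquad\mathbb E|Z_i'|\le\sqrt M. \tag{3}$$

Now fix the instance. Both scores are bounded in absolute value by $A_i=\sum_j|\xi_{ij}|$. The events that a score is above $z$, or below $-z$, are linear threshold functions of the output bits. They have polynomial-size circuits [14], so DPRL applies to them. Integrating over $z\in[0,A_i]$ gives
$$\mathbb E Z_i^+\le\exp(\epsilon)\,\mathbb E(Z_i')^++\delta A_i,\qquad\mathbb E Z_i^-\ge\exp(-\epsilon)\,\mathbb E(Z_i')^--\delta A_i .$$
Thus $\mathbb E Z_i\le\mathbb E Z_i'+2\epsilon\,\mathbb E|Z_i'|+2\delta A_i$. Average over the instance and use (3) and $\mathbb E A_i\le M$. This gives
$$\mathbb E Z_i\le2\epsilon\sqrt M+2\delta M\le4\epsilon\sqrt M .$$

Together with (2), we obtain
$$f(1)-f(0)\le\frac{16\epsilon t}{\gamma\sqrt M}+\frac3n\le0.016+o(1).$$
Since $f(1)\ge0.09$, the lemma follows. ∎

#### 5.1.3 Matches Without Hints Are Expensive

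*Proof of Theorem 5.1.* By Lemma 5.2, the protocol finds at least $0.05\gamma M$ matches of bias zero in expectation. Let $Q\le n^2$ be the number of distinct pairs that it compares.

Condition on the types, the bits $c_{ij}$, and all matches of nonzero bias. This determines the scheme. The remaining matches are still independent and uniform in their groups.

Each of the first $\lceil g/2\rceil$ comparisons in such a group finds the match with conditional probability at most $2/g$. At most $2Q/g$ groups receive more comparisons than that. Therefore
$$0.05\gamma M\le4\,\mathbb E Q/g .$$
Atypical instances contribute $o(1)$ to $\mathbb E Q$. Some typical instance thus requires $\Omega(Mg)$ expected comparisons. ∎

The proof remains valid if the protocol is handed the hint lists of all pivots in its input. Taking $M=n$, this shows that neither structural hypothesis of Theorem 4.4 can simply be dropped.

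- Let each pivot veto all pairs of $\bigcup_jG_j$ outside its hint list, and take $w=0$. This veto scheme obeys (1) and lists every match of bias 1. Sparsity on random samples alone is therefore insufficient.
- Let the original scheme list nothing whenever it would list more than $|S|$ pairs. It is then sparse on every set, and it has recall at least 99% on typical instances. Sparsity without the veto structure is therefore also insufficient.

### 5.2 Arbitrary Protocols

The hint lists can be compressed into short records, and the matching rule can be made explicit. In the next theorem, a step in Definition 2.2 is allowed time $O(n^\beta)$.

**Theorem 5.3.** Assume public-key functional encryption for circuits, as specified in Appendix B, and fix $0<\beta<1/4$. There are a matching rule and a blocking scheme, both explicit programs on $O(n^\beta)$-bit records, with the following property. The rule takes time $O(n^\beta)$.

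Suppose a uniform polynomial-time protocol for this rule is $(1,1/n)$-DPRL. Suppose that, for all large $n$, it has expected recall at least $0.1$ and expected total running time at most $n^{3/2-\beta}$ on every input with at most $n$ matches on which the scheme is scalable. Then satisfiability of polynomial-size circuits with $N$ inputs can be decided in randomized time $2^{(1-\beta/2)N}\mathrm{poly}(N)$.

The same holds with running time $n^{2-\beta}$ and scalability down to rate $n^{-1/2}\ln^2n$.

The proof is in Appendix B. The conclusion concerns arbitrary circuits, so it would speed up exhaustive key search exponentially for every efficient cipher. We use no hypothesis about CNF formulas, such as ETH or SETH.

## 6 Related Work

Feigenbaum et al. [15] observed that an approximation can reveal more than the exact answer. Beimel et al. [16] proved impossibility results for private approximation of search problems. Problem 1 is a DP version of their question, with recall as the measure of approximation. Black-box DP transformations are known for real-valued functions and approximation algorithms [17, 18]. Here the output is a large set of true matches, each of which must be found before it can be released.

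The tests in Algorithm 1 follow subsample-and-aggregate [19] and its use in private prediction [20]. The factor $\sqrt M$ is that of advanced composition [21]. The privacy analysis of Algorithm 2 follows [8, 9]. What we add there is the bound on comparisons under adaptive retirement and the recovery of every match of the original scheme.

Fingerprinting lower bounds for DP are due to Bun, Ullman and Vadhan [12]. The closest use that we know is by Blocki et al. [22], who show that DP can be incompatible with sublinear query complexity. In our bound, the protocol may read all its records for free, and privacy forces it to search for further matches. Theorem 5.3 draws on the connection between traitor tracing and DP [23, 24] and on punctured programs [25].

## 7 Conclusion

For blocking algorithms that scale to random samples, the black-box cost of DPRL is $n\sqrt M/\epsilon$ up to logarithmic factors, in the parameter range of Theorem 5.1. The obstacle is that non-matching records can help an algorithm find matches. Sparse veto schemes avoid it and need only near-linearly many comparisons when match degrees are bounded.

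Several questions remain. We do not know whether Theorem 4.4 extends to all sparse schemes in which deleting other records never removes a candidate pair. Our logarithmic factors and constants are large, and reducing them is necessary for practical use. Malicious parties are also outside our analysis.

## Appendix A: Lemma 3.2 (Paying Only for Successes)

*Proof.* Put $\lambda=2\Lambda/\epsilon\ge2$ and $s=\lambda\eta$. Then $s\le1/10$ and $4s^2T\le\Lambda$.

For one toss, define
$$u=\ln(\rho/\rho'),\qquad z=1-\exp(-u),\qquad v=\frac{\rho z}{1-\rho}.$$
We have $z\ge u-u^2$ and $|v|\le|z|\le1.1\eta$. Also $(1-\rho')/(1-\rho)=1+v$.

Taylor's theorem gives $(1+v)^{-\lambda}\le1-\lambda v+\lambda^2v^2$. Indeed, the coefficient of $v^2$ in the remainder is at most
$$\tfrac12\lambda(\lambda+1)(1-|v|)^{-\lambda-2}\le\frac{0.75\lambda^2}{1-2\lambda|v|}\le\lambda^2 .$$
Using $\rho\le1/2$, we obtain
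$$(1-\rho)(1+v)^{-\lambda}\le1-\rho(1+\lambda z-\lambda^2z^2)\le1-\rho(1+\lambda u-2s^2).$$
The number $y=\lambda u-2s^2$ satisfies $|y|\le1.2s$, so $1+y\ge\exp(y-y^2)\ge\exp(\lambda u-4s^2)$. Therefore
$$\rho\Bigl(\frac\rho{\rho'}\Bigr)^\lambda\exp(-4s^2)+(1-\rho)\Bigl(\frac{1-\rho}{1-\rho'}\Bigr)^\lambda\le1 .$$

Let $\mathcal L$ be the log-likelihood ratio of the history, and let $N$ count its successful sensitive tosses. The last inequality shows that $\exp(\lambda\mathcal L-4s^2N)$ is a supermartingale in the first experiment, since tosses that are not sensitive leave it unchanged.

As $N\le T$, we get $\mathbb E\exp(\lambda\mathcal L)\le\exp(\Lambda)$ at the end. Markov's inequality gives $\Pr[\mathcal L>\epsilon]\le\exp(-\Lambda)$. This proves one direction, and the other is symmetric. ∎

## Appendix B: Theorem 5.3 (Arbitrary Protocols)

### B.1 Cryptographic Tools

We use public-key functional encryption (FE) with perfect correctness, applied to a universal circuit. A ciphertext encrypts a program $\Phi$ of fixed polynomial size, and a key for the string $z$ decrypts it to $\Phi(z)$. We need only non-adaptive security. If two programs agree on a polynomial-size set of strings, their encryptions are indistinguishable to polynomial-size circuits that hold the public key and the keys for those strings. Such FE follows from indistinguishability obfuscation and one-way functions [26].

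We also use a puncturable pseudorandom function $\mathrm{PRF}_s:\{1,\dots,t\}\to\{0,\dots,P-1\}$. A seed punctured at $i$ evaluates the function everywhere except at $i$. Given that seed, $\mathrm{PRF}_s(i)$ is indistinguishable from uniform. Such functions follow from one-way functions (see [25]), which FE implies.

Take the security parameter of these tools to be a small enough power of $n$ that all their operations take time $O(n^{\beta/2})$. Negligible errors are then $n^{-\omega(1)}$.

### B.2 The Instances

Use §5.1.1 with $M=n$ and $\epsilon=1$, where $n$ is a power of two. For the first claim, let $g$ be the largest power of two not exceeding $t$. For the second, let $g=n/2$. Split the ordinary records into blocks of size $g$, and assign each of Alice's records $a_j$ a block in cyclic order. The group $G_j$ pairs $a_j$ with its block.

Each record carries its kind, its index, $n$ and $g$ in the clear. Ordinary record $b_v$ holds the key for $(\mathrm{match},v)$. Pivot $x_i$ holds the key for $(\mathrm{hint},i)$. Blanks hold no key. Record $a_j$ holds an encryption of the following program $\Phi_j$, which has its own random seed $s_j$.

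- On $(\mathrm{match},v)$, return 1 if $e_j=(a_j,b_v)$, and $\bot$ otherwise.
- On $(\mathrm{hint},i)$, put $c_{ij}=1$ if $\mathrm{PRF}_{s_j}(i)<\theta_jP$, and $c_{ij}=0$ otherwise. Return the index of $a_j$'s partner if $c_{ij}=1$, and $\bot$ otherwise.

For an empty group, the program always returns $\bot$. All programs, including the variants below, are padded to one size.

A pair matches if Bob's record is ordinary and its key decrypts Alice's ciphertext to 1. The scheme uses the first pivot in $S$ to decrypt a hint for each of Alice's records in $S$. If there is no pivot, it lists pairs by blocks. It spends time $O(n^\beta)$ per record and per listed pair. By (1), typical instances have the required scalability, and $f(1)\ge0.09$ as before.

### B.3 Lemma 5.2 Still Holds

We check (2) and (3), up to negligible errors.

Fix a group $j$. Allow its program to use a bias vector $\pi$ that equals $\theta+1/P$ on an initial segment of the pivots and $\theta$ on the rest. Such a vector has a short description. Let $h(\pi,i,b)$ be the expectation of $y_j$ when the seed is punctured at $i$, the bit $c_{ij}$ is hard-wired to $b$, and the other pivots use $\pi$.

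Puncturing the seed and hard-wiring the true bit does not change the program's values, so FE hides this change. The hard-wired bit can then be replaced by a fresh $\mathrm{Bernoulli}(\pi_i)$ bit, by pseudorandomness at the punctured point. Up to negligible errors, the original program with biases $\pi$ therefore satisfies
$$\mathbb E y_j=\pi_i\,h(\pi,i,1)+(1-\pi_i)\,h(\pi,i,0),$$
$$\mathbb E[y_j(c_{ij}-\pi_i)]=\pi_i(1-\pi_i)\bigl(h(\pi,i,1)-h(\pi,i,0)\bigr).$$

If $\pi$ and $\pi'$ differ only at $i$, the hard-wired programs agree everywhere. So $h(\pi,i,b)$ and $h(\pi',i,b)$ differ negligibly.

If $\pi$ and $\pi'$ differ by at most $1/P$ in each coordinate, programs built from the same seed agree everywhere except with probability $t/P+\mathrm{negl}$. By FE, the corresponding expectations differ by at most $t/P+\mathrm{negl}$. This holds with or without hard-wiring.

These are exactly the facts used to derive (2), with $d_{ij}(\theta)=h(\pi,i,1)-h(\pi,i,0)$ for the constant vector $\pi=\theta$.

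For (3), the neighbor lacks the key for $(\mathrm{hint},i)$. By FE, we may puncture every seed at $i$ and make every program return $\bot$ there. The values $\mathrm{PRF}_{s_j}(i)$ then occur only in the score, and they can be replaced one at a time by uniform values. In the resulting experiment, (3) holds exactly.

The score is polynomially bounded and can be approximated efficiently. So (3) holds in the original experiment up to negligible error. Pseudorandomness likewise gives $\mathbb E A_i\le M+\mathrm{negl}$. The rest of the proof of Lemma 5.2 is unchanged, and $f(0)\ge0.05$.

### B.4 The Reduction

By Valiant–Vazirani isolation [27], at a $\mathrm{poly}(N)$ factor in time, it suffices to find with constant probability the satisfying assignment of an $N$-input circuit $\chi$ that has exactly one.

Choose the least power of two $n$ with $ng/4\ge2^N$. Add inputs that are forced to zero until equality holds. Write assignments as $(u,v)$, with $u\in\{1,\dots,n/4\}$ and $v\in\mathbb Z_g$.

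Sample an instance as in §B.2. With probability $1-o(1)$ it has at least $n/4$ empty groups. Assign the values $u$ to distinct, uniformly random empty groups. In the group assigned $u$, choose a uniform shift $z_u\in\mathbb Z_g$ and encrypt a new program. This program gives no hints, and it matches position $v$ of its block exactly when $\chi(u,v+z_u)=1$. It fits the padding for large $n$, because $\chi$ has size $\mathrm{polylog}(n)$.

Simulate both parties for 100 times the assumed time bound, and check whether the output yields a satisfying assignment.

Let $j^*$ be the group assigned the first part of the satisfying assignment. Its program has the same values as that of a bias-zero group with a uniform match. Every other new program has the same values as that of an empty group. By FE, we may analyze the experiment with these standard programs in their place.

The index $j^*$ is uniform among the originally empty groups. Fix a value of $j^*$ and types for the other groups such that the assignment is possible. This choice has probability at least $1/(2n)$ times the probability of those other types. In the experiment defining $f(0)$, the same choice has probability exactly $1/n$ times that probability.

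In the experiment defining $f(0)$, the instance is typical and has enough empty groups with probability $1-o(1)$. By Markov's inequality, the time limit is exceeded there with probability at most $0.01+o(1)$. The reduction therefore succeeds with probability at least
$$\tfrac12\bigl(f(0)-0.01\bigr)-o(1)\ge0.02-o(1).$$

Generating the instance takes time $O(n^{1+\beta})$. For either choice of $g$, the total time is $O(ng\cdot n^{-\beta})$, up to logarithmic factors. Since $ng=\Theta(2^N)$ and $n=\Omega(2^{N/2})$, this is at most $2^{(1-\beta/2)N}\mathrm{poly}(N)$. ∎
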